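# On Finding Small Hyper-Gradients under the KL Condition: A Sharp Threshold and Improved Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Xu and Zhang (2024) showed that small hyper-gradients can be found efficiently under a global Polyak-Łojasiewicz (PL) condition, and proposed the Kurdyka-Łojasiewicz (KL) condition as the next case to study. We show that, under the usual smoothness assumptions, dimension-free rates exist exactly when the KL exponent $\theta$ is below $2/3$. For $\theta\ge 2/3$, no randomized algorithm has such a rate, even when the lower-level problem is one-dimensional and strictly convex and the hyper-objective is smooth. For $\theta<2/3$, we give a first-order method with complexity $\mathcal O(\kappa^{7/2}\epsilon^{-2}+\kappa^4M_f^2\epsilon^{-4}+\kappa^{11}M_g^2\epsilon^{-6})$, where $\kappa$ is a condition number and $M_f,M_g$ are the noise levels. In the PL case this improves all three bounds of Chen, Xu and Zhang, under weaker assumptions and without logarithmic factors. It is optimal up to a factor $\mathrm{polylog}(\kappa)$.

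## 1 Introduction

Given an upper-level function $f$ and a lower-level function $g$ on $\mathbb R^{d_x}\times\mathbb R^{d_y}$, we consider the problem

$$\min_x\ \varphi(x):=\min_{y\in Y^*(x)}f(x,y),\qquad Y^*(x)=\arg\min_y g(x,y).$$

We count the oracle calls needed to find an $\epsilon$-stationary point of the hyper-objective $\varphi$, meaning a point with $\|\nabla\varphi(x)\|\le\epsilon$.

When $g$ is strongly convex in $y$, this count is known up to logarithmic factors (Zhang et al., 2026). Without strong convexity, Chen, Xu and Zhang (2024) proved two contrasting results. If $g$ is only strictly convex, zero-respecting algorithms can stall for any prescribed number of steps. If the penalty $\sigma f+g$ is uniformly PL for small $\sigma\ge0$, then F²BA needs $\tilde{\mathcal O}(\kappa^4\epsilon^{-2})$ gradients. They left open the KL condition, which replaces the exponent $1/2$ in the PL inequality by some $\theta\in[1/2,1)$.

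> *For which KL exponents can small hyper-gradients be found at a dimension-free cost?*

We show that the threshold is $2/3$. Our negative result applies to all algorithms.

**Theorem 1.1 (Informal version of Theorem 3.1).** *For $\theta\ge2/3$, no randomized algorithm finds a point with $\|\nabla\varphi\|<3/4$ in a dimension-free number of queries, even if the penalty is uniformly KL and $\varphi$ is smooth.*

Below the threshold, the issue is the rate. Even under PL, the published bounds exceed those for strongly convex problems by powers of $\kappa$ (Table 1). The method of Zhang et al. (2026) does not transfer, for two reasons. It uses acceleration, which is impossible for general smooth PL functions (Yue et al., 2023). It also minimizes linear perturbations of $g$, which under PL may be unbounded below.

> *Below the threshold, does the loss of strong convexity make the problem more expensive?*

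Our second result shows that it does not, at any noise level.

**Theorem 1.2 (Informal version of Theorems 4.1 and 4.2).** *Suppose $g$ is KL with exponent $\theta<2/3$ on a sublevel set, and $f(x,\cdot)$ is constant on $Y^*(x)$. Then $\mathcal O(\kappa^{7/2}\epsilon^{-2}+\kappa^4M_f^2\epsilon^{-4}+\kappa^{11}M_g^2\epsilon^{-6})$ stochastic gradients suffice.*

Both hypotheses follow from the assumptions of Chen, Xu and Zhang (2024). Appendix A discusses further related work and the origin of our tools.

**Table 1.** First-order complexities. In the first three rows, $\kappa=\ell/\mu$, where $\ell$ bounds the smoothness constants and $\mu$ is the PL or strong convexity constant.

| Condition | Deterministic | Noise in $\nabla f$ only | Fully stochastic | Reference |
|---|---|---|---|---|
| Penalty PL | $\tilde{\mathcal O}(\mathrm{poly}(\kappa)\epsilon^{-3})$ | $\tilde{\mathcal O}(\mathrm{poly}(\kappa)\epsilon^{-5})$ | $\tilde{\mathcal O}(\mathrm{poly}(\kappa)\epsilon^{-7})$ | Kwon et al. (2024) |
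| Penalty PL | $\tilde{\mathcal O}(\kappa^4\epsilon^{-2})$ | $\tilde{\mathcal O}(\kappa^6\epsilon^{-4})$ | $\tilde{\mathcal O}(\kappa^{12}\epsilon^{-6})$ | Chen, Xu and Zhang (2024) |
| Strongly convex | $\tilde\Theta(\kappa^{7/2}\epsilon^{-2})$ | $\tilde\Theta(\kappa^4\epsilon^{-4})$ | $\tilde\Theta(\kappa^{11}\epsilon^{-6})$ | Zhang et al. (2026) |
| KL, $\theta<2/3$ | $\mathcal O(\kappa^{7/2}\epsilon^{-2})$ | $\mathcal O(\kappa^4\epsilon^{-4})$ | $\mathcal O(\kappa^{11}\epsilon^{-6})$ | This paper |
| KL, $\theta\ge2/3$ | unbounded | unbounded | unbounded | This paper |

**Notations.** Norms are Euclidean or operator norms. $\mathbb B_r(z)$ is a closed ball, $\Pi_{\mathcal C}$ is the projection onto $\mathcal C$, and $(a)_+=\max\{a,0\}$. We write $g^*(x)=\min_y g(x,y)$ and $G(x,y)=g(x,y)-g^*(x)$. The set $Y^*(x)$ is always assumed non-empty.

## 2 Preliminaries

Both of our results use the following smoothness conditions.

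**Assumption 2.1.** For some $\ell>0$:

- (a) $f$ is $\ell$-Lipschitz in $y$ and has $\ell$-Lipschitz gradients.
- (b) $g$ has $\ell$-Lipschitz gradients, and $\nabla_yg$ has an $\ell$-Lipschitz Jacobian in $(x,y)$.

Next we state the KL analogue of the penalty condition used in earlier work.

**Definition 2.1.** Let $\theta\in[1/2,1)$, $\nu>0$ and $\Gamma\in(0,\infty]$. The penalty $h_\sigma=\sigma f+g$ is *uniformly $(\theta,\nu,\Gamma)$-KL* if there is $\bar\sigma>0$ such that, for all $\sigma\in[0,\bar\sigma]$ and all $x,y$,

$$\|\nabla_yh_\sigma(x,y)\|\ge\nu\ell^{1-\theta}\min\Big\{h_\sigma(x,y)-\inf_zh_\sigma(x,z),\ \Gamma\Big\}^\theta .$$

The uniform $\mu$-PL condition is the case $(1/2,\sqrt{2\mu/\ell},\infty)$. A finite $\Gamma$ is natural for $\theta>1/2$, because smoothness gives $\|\nabla_yg\|^2\le2\ell G$.

**Assumption 2.2.** An oracle call returns an estimate $\hat\nabla f(x,y)$ or $\hat\nabla g(x,y)$. Conditionally on the past, it is unbiased, with mean squared error at most $M_f^2$ or $M_g^2$ respectively.

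## 3 Negative Results for KL Exponents $\theta\ge2/3$

Define $\psi:\mathbb R\to\mathbb R$ by $\psi(0)=\psi'(0)=0$ and $\psi''(z)=\tanh|z|$. It grows cubically near zero and has Lipschitz first and second derivatives.

### 3.1 Hyper-Gradients May Not Exist

**Example 3.1.** Let $f(x,y)=y$ and $g(x,y)=\psi(y)-xy$ on $\mathbb R\times\mathbb R$. Assumption 2.1 holds, and by Lemma B.1 the penalty is uniformly KL with exponent $2/3$. However, $\varphi=(\psi')^{-1}$ behaves like $\mathrm{sign}(x)\sqrt{2|x|}$ near zero.

### 3.2 Smooth Hyper-Objectives May Be Intractable

Assuming that $\varphi$ is smooth excludes this example, but it does not remove the difficulty.

**Theorem 3.1.** *There are numerical constants $\ell,\nu>0$ and a family of problems with $d_y=1$, each with the following properties.*

1. *Assumption 2.1 holds, and $f,g$ have $\ell$-Lipschitz Hessians.*
2. *$g$ is strictly convex in $y$, $G(0,0)\le1/4$, and the penalty is uniformly $(\theta,\nu,1)$-KL for every $\theta\in[2/3,1)$.*
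3. *For some unit vector $u$, $\ \varphi(x)=\mathrm{const}+\frac12\|x\|^2+\langle u,x\rangle/\sqrt{1+\|x\|^2}$.*

*The family is hard in three senses.*

- *(a) One member has $d_x=1$ and $\varphi'(0)=1$, while $\nabla_xf$, $\nabla_xg$ and $\nabla^2_{xy}g$ vanish at $(0,y)$ for every $y$. A zero-respecting algorithm started at $x=0$ therefore never moves $x$.*
- *(b) Every deterministic algorithm making $N$ queries for values, gradients and Hessians outputs a point with $\|\nabla\varphi\|\ge3/4$ on some member with $d_x=N+2$.*
- *(c) For each $N$ there is a $d_x$ with the following property. Every randomized algorithm making $N$ queries outputs a point with $\|\nabla\varphi\|\ge3/4$, with probability at least $3/4$, on some member of that dimension. This holds even if a query returns the germs of $f$ and $g$, and hence every derivative that exists there.*

The idea is that cubic growth lets us shift the minimizer by $t$ while changing $g$ only within distance $\mathcal O(|t|)$ of it. The Hessian stays Lipschitz under this change. In high dimension an algorithm can induce only tiny shifts, so it learns nothing about $u$ until it has located the minimizer very precisely. A nested-interval construction makes that take arbitrarily long. The proof is in Appendix B.

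**Remark 3.1.** Theorem 3.2 of Chen, Xu and Zhang (2024) concerns zero-respecting algorithms, with a quadratic lower level whose dimension grows with the budget. Part (a) defeats that class for all budgets with one instance in two variables. Parts (b) and (c) remove the restriction on the algorithm.

## 4 Positive Results for KL Exponents $\theta<2/3$

### 4.1 The Assumptions for Nonconvex-KL Bilevel Problems

Our upper bounds need less than Definition 2.1.

**Assumption 4.1.** The function $g^*$ is continuous, and for some $\theta\in[1/2,2/3)$, $\nu>0$ and $\Gamma\in(0,\infty]$:

- (a) $\|\nabla_yg(x,y)\|\ge\nu\ell^{1-\theta}G(x,y)^\theta$ whenever $G(x,y)\le\Gamma$.
- (b) $f(x,\cdot)$ is constant on $Y^*(x)$ for each $x$.

We define the condition number

$$\kappa:=11\max\big\{(6/\nu)^{1/(2-3\theta)},\ (\ell/\Gamma)^{1/3},\ 1\big\}.$$

Under the global $\mu$-PL condition with $\mu\le\ell$, this equals $198\,\ell/\mu$, the usual condition number up to a constant.

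**Proposition 4.1.** *Under Assumption 2.1, a uniformly $(\theta,\nu,\Gamma)$-KL penalty with $\theta<2/3$ implies Assumption 4.1.*

The converse is false.

**Example 4.1.** Let $g=\log\cosh(y_1-x)$ and $f=\cos x+\sin(y_1-x)\sin y_2$. Assumptions 2.1 and 4.1 hold with $\theta=1/2$ and $\Gamma=1$. Yet $g$ is not globally PL. Moreover, for every $\sigma>0$, the point $y=(x,0)$ is stationary for $h_\sigma(x,\cdot)$ and is not a minimizer.

The next lemma explains the threshold: below $2/3$, a Lipschitz Hessian forces the exponent down to $1/2$. From now on, the lemmas, algorithms and proofs take $\ell=1$. This amounts to dividing $f,g,\Gamma,\epsilon,M_f,M_g$ and the initial gaps by $\ell$.

**Lemma 4.1.** *Under Assumptions 2.1 and 4.1, $\|\nabla_yg\|^2\ge2G/\kappa$ whenever $G\le\Gamma$. At each $\bar y\in Y^*(x)$, the non-zero eigenvalues of $\nabla^2_{yy}g(x,\bar y)$ are at least $1/\kappa$.*

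For $\bar y\in Y^*(x)$, write $H=\nabla^2_{yy}g$, $J=\nabla^2_{xy}g$ and $b=\nabla_yf$, all evaluated at $(x,\bar y)$. Let $V=\{v:Hv+b=0\}$. The following formula is known under the penalty PL condition (Kwon et al., 2024; Chen, Xu and Zhang, 2024). We derive it without using the penalty or the Hessian of $f$.

**Lemma 4.2.** *Under the same assumptions, $V$ is non-empty and its least-norm element $v^*$ satisfies $\|v^*\|\le\kappa$. The function $\varphi$ is differentiable, with $\nabla\varphi(x)=\nabla_xf(x,\bar y)+Jv$ for every $v\in V$. If $\|x'-x\|<\sqrt{2\Gamma/\kappa}$, then*

$$|\varphi(x')-\varphi(x)-\langle\nabla\varphi(x),x'-x\rangle|\le2\kappa^3\|x'-x\|^2 .$$

These statements are proved in Appendix C.

### 4.2 Accelerated Tracking on Small Balls

Our method tracks one point near $Y^*(x)$ and one point near $V$. Both updates use the accelerated stochastic method of Lan (2012).

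> **Algorithm 1.** $\mathrm{AG}(\mathsf O,\mathcal C,z_0)$
>
> Set $w_0=z_0$ and $A=36\kappa$. For $k=1,\dots,K$, with $a_k=\frac{2Ak}{K(K+1)}$ and $\lambda_k=\frac2{k+1}$:
>
> 1. $p_k=(1-\lambda_k)w_{k-1}+\lambda_kz_{k-1}$.
> 2. $z_k=\Pi_{\mathcal C}(z_{k-1}-a_k\mathsf O(p_k))$.
> 3. $w_k=(1-\lambda_k)w_{k-1}+\lambda_kz_k$.
>
> Return $w_K$.

> **Algorithm 2.** Accelerated tracking from $(x_0,y_{\rm in})$
>
> Obtain $y_0$ from $y_{\rm in}$ by $K_0$ gradient steps on $g(x_0,\cdot)$, with step size $1$ and batch size $K$. Set $x_1=x_0$ and $v_0=0$. For $t=1,\dots,T$:
>
> 1. $y_t=\mathrm{AG}(\hat\nabla_yg(x_t,\cdot),\ \mathbb B_r(y_{t-1}),\ y_{t-1})$.
> 2. If $\lceil\kappa\rceil$ divides $t-1$, let $F_t$ be the mean of $B$ calls $\hat\nabla f(x_t,y_t)$. Otherwise let $F_t=F_{t-1}$.
> 3. Define $\mathsf D_t(v)=F_t+\big(\hat\nabla g(x_t,y_t+\sigma v)-\hat\nabla g(x_t,y_t)\big)/\sigma$, with blocks $\mathsf D_t^x$ and $\mathsf D_t^y$. Each evaluation uses two fresh calls.
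> 4. $v_t=\mathrm{AG}(\mathsf D_t^y,\ \mathbb B_{2\kappa}(0),\ v_{t-1})$.
> 5. Let $d_t$ be the mean of $K$ evaluations of $\mathsf D^x_t(v_t)$. Set $x_{t+1}=x_t-\eta\,d_t/\|d_t\|$, where $0/0=0$.

Step 1 applies a convex method to a function that can be nonconvex arbitrarily close to its minimizers. To see why it works, let $P=\sqrt{2\kappa G}$, which bounds the distance to $Y^*(x)$. When $P\ge r$, the ball contains a point that lowers $G$ by order $rP/\kappa$. On the same ball, $g$ is within $\mathcal O(r^2P)$ of a convex function. Both quantities are proportional to $P$, so for $r\ll1/\kappa$ the gain dominates throughout the sublevel set. This is what allows the method to recover when noise pushes it away from the minimizers.

In Step 4, the constraint prevents $v_t$ from drifting along the changing kernel of $H$.

Let $\Delta$ be an upper bound on both $\varphi(x_0)-\inf\varphi$ and $G(x_0,y_{\rm in})$. We use the parameters

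$$
\begin{gathered}
r=\frac{\epsilon}{8000\kappa^2},\qquad \eta=\frac r{4\kappa},\qquad\sigma=\frac r\kappa,\qquad T=\Big\lceil\frac{16\Delta}{\eta\epsilon}\Big\rceil,\\
K=\Big\lceil24\sqrt\kappa+\frac{2M_g^2}{r^4}\Big\rceil,\qquad B=\Big\lceil1+\frac{M_f^2}{\kappa^2r^2}\Big\rceil,\qquad K_0=\Big\lceil\kappa\log\frac{4\kappa\Delta}{r^2}\Big\rceil .
\end{gathered}\tag{1}
$$

The theorems below are stated for general $\ell$ and proved in Appendix D.

### 4.3 The Deterministic Case

**Theorem 4.1.** *Let Assumptions 2.1 and 4.1 hold, with $G(x_0,y_{\rm in})\le\Gamma/4$ and $0<\epsilon\le\min\{\ell,\Delta\}$. Run Algorithm 2 with exact gradients and parameters (1). Among $t>T/2$, choose the iterate $x_t$ with the smallest $\|d_t\|$. Then $\|\nabla\varphi(x_t)\|\le\epsilon$. The method uses $\mathcal O(\ell\Delta\kappa^{7/2}\epsilon^{-2})$ gradients of $g$ and $\mathcal O(\ell\Delta\kappa^2\epsilon^{-2})$ gradients of $f$.*

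The instances of Theorem 3.1 satisfy every hypothesis here except $\theta<2/3$. The threshold is therefore sharp.

### 4.4 The Stochastic Case

**Theorem 4.2.** *In the setting of Theorem 4.1, replace exact gradients by Assumption 2.2, and draw $\hat x$ uniformly from $x_1,\dots,x_T$. There is an event $\mathcal E$ such that*

$$\mathbb E\big[\|\nabla\varphi(\hat x)\|\,\mathbf 1_{\mathcal E}\big]\le\frac\epsilon4,\qquad\Pr(\mathcal E^c)\le\frac{\epsilon^2\Delta}{\ell^2\kappa^4\Gamma}.$$

*In particular, $\mathbb E\|\nabla\varphi(\hat x)\|\le\epsilon/4$ when $\Gamma=\infty$. The numbers of calls to the two oracles are*

$$N_f=\mathcal O\Big(\frac{\ell\Delta\kappa^2}{\epsilon^2}+\frac{\ell\Delta\kappa^4M_f^2}{\epsilon^4}\Big),\qquad N_g=\mathcal O\Big(\frac{\ell\Delta\kappa^{7/2}}{\epsilon^2}+\frac{\ell^3\Delta\kappa^{11}M_g^2}{\epsilon^6}\Big).$$

**Remark 4.1 (Optimality).** Zhang et al. (2026, Theorem 3.1, with their $\vartheta=\kappa$) prove the following for strongly convex lower levels satisfying Assumption 2.1, started at the exact lower-level solution. There are numerical constants $c,q$ such that, for $\epsilon\le c\min\{\ell,\sqrt{\ell\Delta}\}$, every randomized algorithm guaranteeing $\mathbb E\|\nabla\varphi(\hat x)\|\le\epsilon$ needs

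$$\Omega\Big(\frac{\ell\Delta\kappa^4M_f^2}{\epsilon^4}+\frac{\ell\Delta\kappa^{7/2}\epsilon^{-2}+\ell^3\Delta\kappa^{11}M_g^2\epsilon^{-6}}{\log^q(2+\kappa)}\Big)$$

calls. Such problems satisfy Assumption 4.1 with $\theta=1/2$ and $\Gamma=\infty$. On this PL class, Theorem 4.2 is thus optimal up to a factor $\mathrm{polylog}(\kappa)$ that does not depend on $\epsilon$.

## 5 Conclusions and Future Works

With a Lipschitz lower-level Hessian, the KL exponent $2/3$ separates the bilevel problems that admit dimension-free rates from those that do not. Below it, the strongly convex rates are attainable at every noise level.

Several questions remain. Theorem 3.1 does not exclude bounds that depend on $d_x$ when $\varphi$ is smooth, and we have not determined the best such dependence. The $\mathrm{polylog}(\kappa)$ gap in Remark 4.1 is not closed here. Our method also needs the problem constants, unlike the slower adaptive method of Shi et al. (2025).

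## Appendix A. Related Works

**Strongly convex lower levels.** Lower bounds were proved by Chen, Ji and Zhang (2026), Gu et al. (2026), Pan and Yang (2026) and Zhang et al. (2026). The last of these is closest to Theorem 4.2. It obtains the same three terms up to logarithms under strong convexity, and our reuse of the upper-level gradient in Step 2 follows it. Tracking the solution of the linear system appears in Dagréou et al. (2022). Doing so with projections and finite differences appears in Yang et al. (2023) and in Pan and Yang (2026), who obtain a log-free $\epsilon^{-6}$ rate for fixed $\kappa$.

**Weaker lower-level conditions.** Xiao et al. (2023) treat PL lower levels with Hessian-vector products. Shi et al. (2025) reach $\tilde{\mathcal O}(\kappa^4\epsilon^{-2})$ without knowing the constants. Their Lemma 4.3 shows that a PL penalty makes $f$ constant on $Y^*(x)$, and Proposition 4.1 extends that argument. Chen, Li and So (2025) study Clarke stationarity of nonsmooth hyper-objectives. Wu et al. (2026) obtain rates for uniformly convex lower levels under regularity conditions different from Assumption 2.1.

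**Tools.** Rebjock and Boumal (2023) show that $C^2$ PL functions are Morse-Bott. Lemma 4.1 is a quantitative variant of their eigenvector argument that starts from a weaker exponent. Local acceleration under PL is known for a fixed objective (Kassing and Weissmann, 2024; Feng and Yuan, 2026), whereas we need a non-asymptotic bound for a moving objective with noise. Near-convexity on small balls was used by Carmon et al. (2018). That gradient bias does not accumulate on a bounded domain is due to d'Aspremont (2008). Our analysis of normalized steps follows Cutkosky and Mehta (2020). The hard instance uses nested intervals in the manner of Nemirovski and Yudin (1983), and the soft projection of Carmon et al. (2020).

## Appendix B. Proof of Theorem 3.1

**Lemma B.1.** *Let $h\in C^2(\mathbb R)$ satisfy $h''(y)\ge\frac1{16}\min\{|y-c|,1\}$ for some $c$. Then $|h'|\ge\frac1{128}\min\{h-\min h,1\}^{2/3}$.*

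*Proof.* The function is strictly convex and coercive. Let $D$ be the distance from $y$ to its minimizer. At least half of the segment joining these points is at distance $D/4$ or more from $c$. Hence $|h'(y)|\ge D\min\{D,1\}/128$, which settles the case $D\ge1$. If $D<1$, convexity gives $h(y)-\min h\le D|h'(y)|\le\sqrt{128}\,|h'(y)|^{3/2}$. ∎

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and $0$ outside $(-2,2)$. Let $\tau\le1/10$ be a small numerical constant. Below, $C$ denotes constants depending only on $\chi$, and $C_\tau$ may also depend on $\tau$.

**Step 1: hiding the minimizer.** For $n\ge0$ and $\omega\in\{\pm1\}^n$, put

$$s_j=\tau^{2j},\qquad c_j=\sum_{i=1}^j\omega_is_i,\qquad c=c_n,\qquad I_j=\{y:|y-c_{j-1}|\le2s_j/\tau\},$$

$$\chi_j(y)=\chi\big(\tau(y-c_{j-1})/s_j\big),\qquad\alpha=\sum_{j=1}^n\omega_js_j\chi_j,\qquad q(y)=\psi(y-\alpha(y)).$$

The interval $I_{j+1}$ has center $c_{j-1}\pm s_j$ and radius $2\tau s_j$. Its two possible positions are disjoint, and both lie in the interior of $\{\chi_j=1\}$. So the intervals are nested, and different prefixes $(\omega_1,\dots,\omega_{j-1})$ give disjoint intervals $I_j$.

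We claim that

$$|(\alpha-c)^{(k)}(y)|\le C\tau|y-c|^{1-k}\qquad(0\le k\le4,\ y\ne c).\tag{2}$$

Write $\alpha-c=\sum_j\omega_js_j(\chi_j-1)$, and note that $|c-c_{j-1}|\le2s_j$. The $j$-th term vanishes unless $s_j\le2\tau|y-c|$, so summing a geometric series proves the case $k=0$. For $k\ge1$, at most one term has a non-zero $k$-th derivative at $y$. For that term $|y-c|\le3s_j/\tau$, and the derivative is at most $C\tau(\tau/s_j)^{k-1}$. This proves (2).

Let $z=y-\alpha(y)$. By (2), both $z'$ and $z/(y-c)$ lie within $C\tau$ of $1$, and $|zz''|\le C\tau$. We also have

$$q''=\psi''(z)z'^2+\psi'(z)z'',\qquad|\psi'(z)|\le|z|\psi''(z),\qquad|\psi^{(k)}(z)|\le C|z|^{3-k}\quad(k\le4,\ z\neq0).$$

For small $\tau$, the chain rule therefore gives

$$\tfrac18\min\{|y-c|,1\}\le q''(y)\le2,\qquad|q^{(k)}(y)|\le C|y-c|^{3-k}\quad(k\le4,\ y\ne c).\tag{3}$$

Near $c$ we have $q(y)=\psi(y-c)$. Hence $q''$ is $C$-Lipschitz on $\mathbb R$.

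**Step 2: shifting the minimizer.** Set $E(0,y)=0$, and for $0<|t|<1$ set

$$E(t,y)=q'(c+t)\,(y-c)\,\chi\big(\tau(y-c)/t\big).$$

For a unit vector $u\in\mathbb R^{d_x}$, let $\pi(x)=\langle u,x\rangle/\sqrt{1+\|x\|^2}$. The instance is

$$f(x,y)=y+\tfrac12\|x\|^2,\qquad g(x,y)=q(y)-E(\pi(x),y).$$

The function $E$ is smooth away from $(0,c)$ and vanishes where $|y-c|\ge2|t|/\tau$. By (3) and the product rule, $\|\nabla^kE\|\le C_\tau|t|^{3-k}$ for $k\le3$ away from $(0,c)$. So $E$ is $C^2$ with a $C_\tau$-Lipschitz Hessian, and $E,\nabla E,\nabla^2E$ vanish on $\{t=0\}$. The first three derivatives of $\pi$ are bounded independently of $d_x$. This proves property 1 with a numerical $\ell\ge1$.

Next, $|\partial_{yy}E|\le C\tau|t|$, and $\partial_{yy}E=0$ unless $|y-c|\ge|t|/\tau$. Thus $|\partial_{yy}E|\le C\tau\min\{|y-c|,1\}$. For small $\tau$, (3) gives

$$\partial_{yy}h_\sigma=\partial_{yy}g\ge\tfrac1{16}\min\{|y-c|,1\}\qquad\text{for every }\sigma.$$

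Lemma B.1 now gives the KL property with $\nu=1/(128\ell)$. Also $G(0,0)=q(0)\le c^2\le1/4$. This proves property 2.

Since $\chi=1$ near $\tau$, we have $\partial_yg(x,c+\pi(x))=0$. So $Y^*(x)=\{c+\pi(x)\}$, which proves property 3.

Write $m=1+\|x\|^2$ and $\beta=1-\pi(x)/m$. Then $\nabla\varphi(x)=u/\sqrt m+\beta x$. Whenever $|\pi(x)|\le1/10$,

$$\|\nabla\varphi(x)\|^2=\frac1m+\beta^2(m-1)+2\beta\pi(x)\ge0.81\Big(\frac1m+m-1\Big)-0.22>\frac9{16}.\tag{4}$$

**Step 3: parts (a) and (b).** Take $n=0$. Part (a) is the case $d_x=1$, $u=1$.

For (b), run the algorithm on the *reference pair* $(f,q)$, which does not involve $u$. Choose $u\in\mathbb R^{N+2}$ orthogonal to the $N$ queried values of $x$ and to the output. At these points $\pi=0$, so $(f,g)$ gives the same answers as $(f,q)$. The output is therefore the same, and (4) applies.

**Step 4: part (c).** Choose $n\ge1$ with $(2n+1)^N\le2^n/8$, and choose $d_x\ge32(N+1)/s_n^2$. Draw $\omega$ and $u$ independently and uniformly. Fix the random seed of the algorithm and run it on the reference pair.

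Label a query $y$ by $0$ if $y\notin I_1$. Otherwise label it by $(j,\omega_j)$, where $j$ is the largest index with $y\in I_j$. By disjointness, $y$ and its label determine $\omega_1,\dots,\omega_j$, and hence the germ of $q$ at $y$. By induction, the sequence of labels determines the whole run. If some query lies in $I_n$, that sequence also determines $\omega$. There are at most $(2n+1)^N$ sequences, so some query lies in $I_n$ with probability at most $1/8$.

The reference run is independent of $u$, and $\mathbb E_u\pi(x)^2\le1/d_x$ for each $x$. By Markov's inequality and a union bound, with probability at least $7/8$ we have $|\pi|<s_n/2$ at all queries and at the output.

With probability at least $3/4$, therefore, this bound on $\pi$ holds and no query lies in $I_n$. Every query then has $|y-c|>s_n/\tau>2|\pi(x)|/\tau$, so $g=q$ in a neighborhood of it. The true run coincides with the reference run, and (4) applies to its output. Averaging over the seed yields a fixed pair $(\omega,u)$ with the stated failure probability. ∎

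## Appendix C. Proofs for Section 4.1

Recall that $\ell=1$.

**Proof of Proposition 4.1.** Part (a) is the case $\sigma=0$.

Let $\bar y,\bar y'\in Y^*(x)$. Since $\|\nabla_yh_\sigma(x,\bar y)\|\le\sigma$, for small $\sigma$ we have

$$\sigma\big(f(x,\bar y)-f(x,\bar y')\big)\le h_\sigma(x,\bar y)-\inf_zh_\sigma(x,z)\le(\sigma/\nu)^{1/\theta}=o(\sigma).$$

Letting $\sigma\to0$ and exchanging the two points proves (b).

Finally, $\|\nabla_yg(x',\bar y)\|\le\|x'-x\|$, so $G(x',\bar y)\to0$ as $x'\to x$. Hence $g^*(x')=g(x',\bar y)-G(x',\bar y)\to g^*(x)$. ∎

We use the following standard Ekeland-type principle twice.

**Lemma C.1.** *Let $Q\ge0$ be continuous on $\mathbb R^d$. Suppose $Q$ is differentiable with $\|\nabla Q\|\ge1$ wherever $0<Q\le Q(y)$. Then $\min_{\mathbb B_r(y)}Q\le(Q(y)-r)_+$ for all $r\ge0$. In particular, $\mathrm{dist}(y,\{Q=0\})\le Q(y)$.*

*Proof.* Fix $\beta\in(0,1)$, and let $u$ minimize $Q+\beta\|\cdot-y\|$ on the ball. Then $Q(u)+\beta\|u-y\|\le Q(y)$. If $u$ were interior with $Q(u)>0$, a small step along $-\nabla Q(u)$ would lower the objective. So either $Q(u)=0$ or $Q(u)\le Q(y)-\beta r$. Let $\beta\to1$. ∎

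**Proof of Lemma 4.1.** Fix $x$, and put $h=G(x,\cdot)$ and $s=11/\kappa$. Then $s^3\le\Gamma$ and $\nu\ge6s^{2-3\theta}$. Since $1/2\le\theta<2/3$, Assumption 4.1(a) gives

$$\|\nabla h\|\ge6h^{2/3}\ \text{ if }h\le s^3,\qquad\|\nabla h\|\ge6\sqrt{sh}\ \text{ if }s^3\le h\le\Gamma.\tag{5}$$

The second bound proves the PL inequality on its range. By the first, Lemma C.1 applies to $Q=h^{1/3}/2$, so

$$\mathrm{dist}(y,Y^*(x))\le\tfrac12h(y)^{1/3}\qquad\text{if }h(y)\le s^3.\tag{6}$$

Let $\bar y\in Y^*(x)$ and $H=\nabla^2h(\bar y)\succeq0$. Suppose $H$ has a unit eigenvector $e$ with eigenvalue $\lambda\in(0,s]$. At $\bar y+\lambda e$, Taylor's theorem gives $\lambda^3/3\le h\le2\lambda^3/3$ and $\|\nabla h\|\le3\lambda^2/2$. This contradicts (5), because $6\cdot3^{-2/3}>3/2$. Hence all non-zero eigenvalues exceed $s$.

Now let $h(y)\le s^3$, and let $\bar y$ be a nearest minimizer. By (6), $D:=\|y-\bar y\|\le s/2$. Split $y-\bar y=k+p$ with $k\in\ker H$ and $p\perp\ker H$. Then $h(\bar y+k)\le D^3/6$, so by (6) the point $\bar y+k$ is within $D/2$ of $Y^*(x)$. Since $y$ is at distance $D$ from $Y^*(x)$, this forces $\|p\|\ge D/2$. Hence $\|Hp\|\ge sD/2\ge D^2$. Taylor's theorem now gives

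$$\|\nabla h(y)\|\ge\|Hp\|-\frac{D^2}2\ge\frac{\|Hp\|}2,\qquad h(y)\le\frac{D\|Hp\|}2+\frac{D^3}6\le\frac23D\|Hp\|\le\frac{4\|Hp\|^2}{3s}.$$

Thus $\|\nabla h(y)\|^2\ge\frac{3s}{16}h(y)\ge\frac2\kappa h(y)$. ∎

Define $P=\sqrt{2\kappa G}$ and $\bar P=\sqrt{2\kappa\Gamma}$. Since $\Gamma\ge\kappa^{-3}$, we have $\bar P\ge1/\kappa$.

**Lemma C.2.** *(a) If $P(x,y)<\bar P$, then $\mathrm{dist}(y,Y^*(x))\le P(x,y)\le\kappa\|\nabla_yg(x,y)\|$, and $\min_{\mathbb B_r(y)}P(x,\cdot)\le(P(x,y)-r)_+$.*

*(b) For each $y$, the function $\min\{P(\cdot,y),\bar P\}$ is $\kappa$-Lipschitz.*

*Proof.* Lemma 4.1 says that $P\le\kappa\|\nabla_yg\|$ where $P\le\bar P$. Hence $\|\nabla_yP\|=\kappa\|\nabla_yg\|/P\ge1$ where $0<P\le\bar P$, and Lemma C.1 gives (a).

For (b), we first recover Danskin's formula, known under global PL (Shen and Chen, 2023). Let $\bar y\in Y^*(x)$. Continuity of $g^*$ gives $P(x',\bar y)<\bar P$ for $x'$ near $x$. By (a), some $\bar y'\in Y^*(x')$ satisfies $\|\bar y'-\bar y\|\le\kappa\|x'-x\|$. Expanding $g(x',\bar y')$ around $(x,\bar y)$ shows that $g^*$ is differentiable, with $\nabla g^*(x)=\nabla_xg(x,\bar y)$.

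Now take $\bar y$ nearest to $y$. Where $0<P<\bar P$, we get $\|\nabla_xG(x,y)\|\le\|y-\bar y\|\le P$, and so $\|\nabla_xP\|\le\kappa$. Together with the continuity of $P$, this proves (b). ∎

**Proof of Lemma 4.2.** Let $k\in\ker H$. Then $G(x,\bar y+sk)=\mathcal O(|s|^3)$ as $s\to0$. By Lemma C.2(a), $Y^*(x)$ contains points of the form $\bar y+sk+o(s)$. Since $f(x,\cdot)$ is constant on $Y^*(x)$, we get $\langle b,k\rangle=0$. So $b$ lies in the range of $H$, and Lemma 4.1 gives $\|v^*\|\le\kappa\|b\|\le\kappa$.

Let $\xi=x'-x$ satisfy $\kappa\|\xi\|<\bar P$. By Lemma C.2, there is a point $\bar y+\zeta\in Y^*(x')$ with $\|\zeta\|\le\kappa\|\xi\|$. Expanding $\nabla_yg$ and $f$ around $(x,\bar y)$ gives

$$0=J^\top\xi+H\zeta+e,\qquad\varphi(x')-\varphi(x)=\langle\nabla_xf(x,\bar y),\xi\rangle+\langle b,\zeta\rangle+e',$$

where $\|e\|,|e'|\le\frac12(\|\xi\|^2+\|\zeta\|^2)\le\kappa^2\|\xi\|^2$. For $v\in V$, we have $\langle b,\zeta\rangle=-\langle v,H\zeta\rangle=\langle Jv,\xi\rangle+\langle v,e\rangle$. Therefore

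$$|\varphi(x')-\varphi(x)-\langle\nabla_xf(x,\bar y)+Jv,\xi\rangle|\le(1+\|v\|)\kappa^2\|\xi\|^2 .$$

This proves the gradient formula. Taking $v=v^*$ proves the inequality. ∎

## Appendix D. Proofs of Theorems 4.1 and 4.2

### D.1 The Inner Solver

**Lemma D.1.** *Let $h$ be convex with $2$-Lipschitz gradients on a compact convex set $\mathcal C$ containing $z_0$ and $u$. Suppose $\mathsf O(p_k)=\nabla h(p_k)+\beta_k+\xi_k$, where $\|\beta_k\|\le\delta$, and $\xi_k$ has conditional mean zero and conditional second moment at most $M^2$. Let $K\ge4\sqrt A$.*

*(a) If $\mathcal C=\mathbb B_r(z_0)$, then $h(w_K)-h(u)\le r^2/A+2\delta r+W$ for a random variable $W\ge0$ with $\mathbb EW\le6AM^2/K$.*

*(b) If $u$ minimizes $h$ on $\mathcal C$, then $\sqrt{2A\,\mathbb E[h(w_K)-h(u)]}\le\|z_0-u\|+2A(\delta+M/\sqrt K)$.*

*Proof.* Let $A_k=\sum_{i\le k}a_i$. Then $A_K=A$, $\lambda_k=a_k/A_k$, $A_k\lambda_k^2\le4A/K^2\le1/4$, and $\sum_ka_k^2\le2A^2/K$. Since $w_k-p_k=\lambda_k(z_k-z_{k-1})$, smoothness followed by convexity gives

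$$A_kh(w_k)\le A_{k-1}h(w_{k-1})+a_kh(u)+a_k\langle\nabla h(p_k),z_k-u\rangle+\tfrac14\|z_k-z_{k-1}\|^2 .$$

The projection step gives

$$a_k\langle\mathsf O(p_k),z_k-u\rangle\le\tfrac12\|z_{k-1}-u\|^2-\tfrac12\|z_k-u\|^2-\tfrac12\|z_k-z_{k-1}\|^2 .$$

Put $\Phi_k=A_k(h(w_k)-h(u))+\frac12\|z_k-u\|^2$. Add the two inequalities and apply Young's inequality to $a_k\langle\xi_k,z_k-z_{k-1}\rangle$. The result is

$$\Phi_k\le\Phi_{k-1}+a_k\delta\|z_k-u\|-a_k\langle\xi_k,z_{k-1}-u\rangle+a_k^2\|\xi_k\|^2.\tag{7}$$

For (a), let $S=-\sum_ka_k\langle\xi_k,z_{k-1}-u\rangle$. This is a sum of martingale differences, so $\mathbb ES^2\le4r^2M^2\sum_ka_k^2$. Sum (7), and use $\Phi_0\le r^2/2$ and $S\le r^2/2+S^2/(2r^2)$. The claim follows with $AW=S^2/(2r^2)+\sum_ka_k^2\|\xi_k\|^2$.

For (b), let $Z=\max_k\sqrt{2\mathbb E\Phi_k}$. Since $u$ is a minimizer, $\mathbb E\|z_k-u\|\le Z$. Summing (7) gives $Z^2\le\|z_0-u\|^2+2A\delta Z+4A^2M^2/K$. Solving for $Z$ proves the claim. ∎

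The parameters (1) satisfy $K\ge4\sqrt A$, $M_g^2/K\le r^4/2$ and $\kappa r\le1/8000$.

**Lemma D.2 (Step 1).** *Suppose $P:=P(x,y)<\bar P$, and let $y^+=\mathrm{AG}(\hat\nabla_yg(x,\cdot),\mathbb B_r(y),y)$. Then*

$$P(x,y^+)^2\le P^2-\tfrac32rP+\tfrac{14}9r^2+W,\qquad W\ge0,\quad\mathbb EW\le216\kappa^2r^4 .$$

*Proof.* Every point of the ball is within $P+r$ of a minimizer, where the Hessian is positive semidefinite. So $\nabla^2_{yy}g\succeq-\gamma I$ on the ball, with $\gamma=\min\{1,P+r\}$. Hence $h=g(x,\cdot)+\frac\gamma2\|\cdot-y\|^2$ is convex with $2$-Lipschitz gradients there. The oracle for $g$ is an oracle for $h$ with bias at most $\gamma r$.

By Lemma C.2(a), choose $u$ in the ball with $P(x,u)^2\le(P-r)^2$. Lemma D.1(a) gives

$$g(x,y^+)\le h(y^+)\le g(x,u)+\tfrac52\gamma r^2+\frac{r^2}{36\kappa}+W',\qquad\mathbb EW'\le108\kappa r^4 .$$

Subtract $g^*(x)$, multiply by $2\kappa$, and use $5\kappa\gamma r^2\le r(P+r)/2$. ∎

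**Lemma D.3 (Step 4).** *Let $H,b,V$ be as in Lemma 4.2, and let $\|v\|\le2\kappa$. Suppose $\mathsf O(w)$ estimates $Hw+b$ on $\mathbb B_{2\kappa}(0)$ with bias at most $\delta$ and variance at most $M^2$. Then $v^+=\mathrm{AG}(\mathsf O,\mathbb B_{2\kappa}(0),v)$ satisfies*

$$\mathbb E\,\mathrm{dist}(v^+,V)\le\tfrac12\mathrm{dist}(v,V)+12\kappa(\delta+M/\sqrt K).$$

*Proof.* Let $D=\mathrm{dist}(v,V)$ and $p=\Pi_Vv$. Then $p=v^*+k$, where $k$ is the projection of $v$ onto $\ker H$. We have $\|k\|\le2\kappa$ and $\|p\|\le2\kappa+D$. The point

$$u=\frac{\kappa p+Dv^*}{\kappa+D}=p-\frac D{\kappa+D}\,k$$

lies in $V$ and satisfies $\|u\|\le2\kappa$ and $\|v-u\|\le3D$.

Apply Lemma D.1(b) to $h(w)=\frac12w^\top Hw+\langle b,w\rangle$. By Lemma 4.1, $h(w)-h(u)\ge\mathrm{dist}(w,V)^2/(2\kappa)$. So $6\,\mathbb E\,\mathrm{dist}(v^+,V)\le3D+72\kappa(\delta+M/\sqrt K)$. ∎

### D.2 Proof of Theorem 4.2

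Write $P_t=P(x_t,y_t)$. Let $\mathcal E_t$ be the event that $G\le\Gamma/2$ at all warm-start iterates and at $(x_s,y_s)$ for all $s\le t$. These events decrease with $t$, and we take $\mathcal E=\mathcal E_T$. For a non-negative quantity $X_t$, abbreviate

$$[X_t]:=\mathbb E[X_t\mathbf 1_{\mathcal E_t}].$$

Put $R=\Delta/(r\epsilon)$, so that $R\ge1/r$ and $64\kappa R\le T\le65\kappa R$. Since $4\kappa\Delta/r^2\le4R^3$, we also have $K_0\le T$.

**Tracking the lower-level solution.** Consider a warm-start step from a point with $G\le\Gamma$, and let $\xi$ be its gradient error. By smoothness, the new gap is at most $G-\frac12\|\nabla_yg\|^2+\frac12\|\xi\|^2$. By Lemma 4.1,

$$P_{\rm new}^2\le(1-1/\kappa)P_{\rm old}^2+\kappa\|\xi\|^2,\qquad\mathbb E\,\kappa\|\xi\|^2\le\kappa r^4/2.\tag{8}$$

Hence $[P_0^2]\le2\kappa\Delta e^{-K_0/\kappa}+\kappa^2r^4/2\le r^2$.

On $\mathcal E_{t-1}$, we have $P_{t-1}+r/4\le\bar P/\sqrt2+r/4<\bar P$. So Lemma C.2(b) gives $|P(x_t,y_{t-1})-P_{t-1}|\le\kappa\eta=r/4$. Since $\frac1{16}+\frac38+\frac{14}9<2$, Lemma D.2 yields, on $\mathcal E_{t-1}$,

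$$P_t^2\le P_{t-1}^2-rP_{t-1}+2r^2+W_t\le\max\{P_{t-1}^2,4r^2\}+W_t.\tag{9}$$

Here $W_t\ge0$ has conditional mean at most $216\kappa^2r^4\le r^2$. The first inequality in (9) thus gives $r[P_{t-1}]\le[P_{t-1}^2]-[P_t^2]+3r^2$. We sum this up to $T+1$, running one extra step for the analysis only, and obtain

$$\sum_{t=0}^T[P_t]\le r+3r(T+1)\le4rT.\tag{10}$$

**Staying in the sublevel set.** Both the initial value of $P^2$ and $4r^2$ are at most $\kappa\Gamma/2$. The event $\mathcal E$ fails only if $P^2$ exceeds $\kappa\Gamma$. By (8) and (9), the noise terms $\kappa\|\xi\|^2$ and $W_t$, summed up to the first such time, must then exceed $\kappa\Gamma/2$. This sum has mean at most $217\kappa^2r^4T$. Markov's inequality gives

$$\Pr(\mathcal E^c)\le\frac{434\kappa r^4T}\Gamma\le\frac{\epsilon^2\Delta}{\kappa^4\Gamma}.$$

**Tracking the linear system.** Choose measurably a point $\bar y_t\in Y^*(x_t)$ nearest to $y_t$. Define $H_t,J_t,b_t,V_t$ at $(x_t,\bar y_t)$, and put $D_t=\mathrm{dist}(v_t,V_t)$. Then $D_0\le\kappa$. We work on $\mathcal E_t$, which is determined before Step 2 of iteration $t$. On this event, $\|y_t-\bar y_t\|\le P_t$.

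For $\|v\|\le2\kappa$, the conditional mean of $\mathsf D_t(v)$ differs from $(\nabla_xf(x_t,\bar y_t)+J_tv,\ b_t+H_tv)$ by at most

$$\|F_t-\nabla f(x_t,y_t)\|+P_t+P_t\|v\|+\tfrac\sigma2\|v\|^2\ \le\ \delta_t:=\|F_t-\nabla f(x_t,y_t)\|+3\kappa P_t+2\kappa r .$$

The estimate $F_t$ is at most $\kappa$ iterations old, and each iteration moves $(x,y)$ by at most $2r$. So $\mathbb E\|F_t-\nabla f(x_t,y_t)\|\le M_f/\sqrt B+2\kappa r\le3\kappa r$, and

$$[\delta_t]\le3\kappa[P_t]+5\kappa r.$$

The conditional variance of $\mathsf D_t(v)$ is at most $M^2:=2M_g^2/\sigma^2$, and $M/\sqrt K\le\kappa r$.

Next we bound the movement of $V_t$. The point $p=\Pi_{V_{t-1}}v_{t-1}$ has norm at most $3\kappa$. The points $(x_t,\bar y_t)$ and $(x_{t-1},\bar y_{t-1})$ are at most $P_t+P_{t-1}+2r$ apart. Since $H_{t-1}p+b_{t-1}=0$,

$$\mathrm{dist}(p,V_t)\le\kappa\|H_tp+b_t\|\le4\kappa^2(P_t+P_{t-1}+2r).$$

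We also have $\mathrm{dist}(v_{t-1},V_t)\le D_{t-1}+\mathrm{dist}(p,V_t)$. Applying Lemma D.3 conditionally therefore gives

$$[D_t]\le\tfrac12[D_{t-1}]+\kappa^2\big(38[P_t]+2[P_{t-1}]+76r\big).\tag{11}$$

Summing and using (10), we get $\sum_{t=1}^T[D_t]\le\kappa+472\kappa^2rT$.

**Descent.** Let $e_t=\|d_t-\nabla\varphi(x_t)\|$. Lemma 4.2 with $v=\Pi_{V_t}v_t$, together with $\|J_t\|\le1$, gives

$$[e_t]\le[D_t]+[\delta_t]+\kappa r\le[D_t]+3\kappa[P_t]+6\kappa r.\tag{12}$$

Hence $\sum_{t=1}^T[e_t]\le\kappa+490\kappa^2rT$.

We have $\langle\nabla\varphi(x_t),d_t/\|d_t\|\rangle\ge\|\nabla\varphi(x_t)\|-2e_t$, including when $d_t=0$. So Lemma 4.2 gives

$$\eta\|\nabla\varphi(x_t)\|\le\varphi(x_t)-\varphi(x_{t+1})+2\eta e_t+2\kappa^3\eta^2 .$$

Multiply by $\mathbf 1_{\mathcal E_t}$ and sum over $t$. Because the events decrease, the values of $\varphi$ telescope to at most $\Delta$. Therefore

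$$\frac1T\sum_{t=1}^T\big[\|\nabla\varphi(x_t)\|\big]\le\frac\Delta{\eta T}+\frac{2\kappa}T+981\kappa^2r\le\frac\epsilon{16}+\frac\epsilon{16}+\frac\epsilon8=\frac\epsilon4.\tag{13}$$

Since $\mathcal E\subseteq\mathcal E_t$, this proves the stationarity bound.

**Oracle calls.** The method makes $K_0K+5TK\le6TK$ calls for $g$, and at most $(1+T/\kappa)B$ calls for $f$. By (1),

$$T=\mathcal O(\kappa^3\Delta\epsilon^{-2}),\qquad K=\mathcal O(\sqrt\kappa+\kappa^8M_g^2\epsilon^{-4}),\qquad B=\mathcal O(1+\kappa^2M_f^2\epsilon^{-2}).$$

Restoring $\ell$ gives the stated counts. ∎

### D.3 Proof of Theorem 4.1

With exact gradients the run is deterministic, and the noise terms in (8) and (9) vanish. So $\mathcal E$ holds, and $P_t\le2r$ for all $t$. Inequalities (11) and (12) then give $e_t\le2^{-t}\kappa+324\kappa^2r$. For $t>T/2$, we have $2^{-t}\kappa\le2\kappa/T\le\epsilon/16$, and hence $e_t\le\epsilon/4$.

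By (13), some $t>T/2$ has $\|\nabla\varphi(x_t)\|\le\epsilon/2$, and so $\|d_t\|\le3\epsilon/4$. The selected iterate therefore also has $\|d_t\|\le3\epsilon/4$, which gives $\|\nabla\varphi(x_t)\|\le\epsilon$. The oracle counts are those of Theorem 4.2 with $M_f=M_g=0$. ∎
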